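# The Minimax Success Rate of Black-box Adversarial Attacks with a Transfer-based Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box adversary has two resources: queries to the target model and the gradient of a surrogate model. We determine what they are worth to a complete attack on an arbitrary classifier that reveals only labels. Suppose that inputs are standard Gaussian in $\mathbb R^D$, the $\ell_2$ budget is $\epsilon$, there are $q$ queries, and the transfer-based prior has cosine similarity at least $\alpha$ with the gradients of the smoothed classifier. We prove that the minimax failure probability is
$$\exp\Big(-\Theta\big(\min\{q,\ \epsilon^2,\ \alpha^2\epsilon^2+\epsilon\sqrt{q/D}\}\big)\Big),$$
up to a constant factor, and we attain it in polynomial time. Above a threshold on $\alpha$, the prior removes the dimension from the query complexity. Below it, the prior saves only a constant factor. For $1\ll q\ll D$ we find the exact limiting success rate, which is the Gaussian isoperimetric bound at radius $\alpha\epsilon$. Finally, for every data distribution with Poincaré constant $\Lambda$, we attack every classifier with squared perturbation $O(\Lambda(1+D\ln q/q))$. This is optimal up to the logarithm.

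## 1 Introduction

Small perturbations can change the predictions of accurate classifiers [2]. An adversary who cannot inspect the model may look for such perturbations by following the gradient of a surrogate [3], or by querying the target [4]. The first approach is cheap but often fails. The second is reliable but expensive.

Dong et al. [1] combined the two in their prior-guided random gradient-free (PRGF) methods. From a prior of cosine similarity $\alpha$ and $q$ queries, they obtain a gradient estimate whose squared cosine similarity is about $\alpha^2+q/D$. Their theorems concern one estimate at one point of a differentiable loss. The quantity they ultimately want to improve, the success rate at a given query budget, is measured experimentally.

This paper determines that quantity in the minimax sense. We assume nothing about the regularity of the classifier, so a good gradient estimate at one point need not lead anywhere. Our attacks instead rebuild the input from coarse to fine scales and steer the reconstruction toward the adversarial labels. The contributions are as follows.

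1) For Gaussian inputs, we determine the optimal failure exponent jointly in $q,\epsilon,\alpha$ and $D$ (Theorem 1).
2) We find the exact success rate that a prior provides when $1\ll q\ll D$ (Theorem 2).
3) We give two polynomial-time attacks that together achieve these bounds without knowing $\alpha$ (Theorems 3 and 4).
4) We give a query attack for every data distribution satisfying a Poincaré inequality, nearly optimal over that class (Theorem 5).

Section 2 gives the background and Section 3 states the main results. Section 4 describes the attacks, Section 5 treats other data distributions, and Section 6 presents the lower bounds. Section 7 concludes, and Appendix A contains the proofs.

## 2 Background

### 2.1 Adversarial Setup

Let $S\subseteq\mathbb R^D$ be the measurable set of inputs that receive a label the adversary wants. A query asks whether a point lies in $S$. Given a random input $x$, an attack makes at most $q$ adaptive queries and outputs $y$. It *succeeds* if
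$$y\in S\quad\text{and}\quad\|y-x\|\le\epsilon .$$
We assume that $S$ has probability at least $1/3$ under the data distribution. For an untargeted attack on a balanced classifier, split the labels into two groups of probability at least $1/3$ and aim at the group that does not contain the label of $x$. This at most doubles our upper bounds on failure.

Except in Section 5, $x\sim\gamma=\mathcal N(0,I_D)$. The letter $G$ denotes a fresh sample from $\gamma$. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $c,C$ for positive absolute constants.

### 2.2 Black-box Attacks

Analyses of label-only attacks such as HopSkipJump [8] rely on a smooth decision boundary. For arbitrary classifiers, isoperimetry shows that adversarial examples exist [9]. In our setup a white-box adversary succeeds with probability at least $\Phi(\Phi^{-1}(1/3)+\epsilon)$.

Finding these examples through queries is called computational concentration of measure [10]. Etesami et al. [11] solved this problem for product measures in Hamming distance, in time polynomial in the dimension and the inverse failure probability. Beigi et al. [12] obtained dimension-free $\ell_2$ perturbations for Gaussian inputs in polynomial time. Głuch and Urbanke [13] proved an $\Omega(D)$ query lower bound for spherical caps in a related model.

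These works are the closest to ours, although they do not consider a transfer-based prior. We take from [10], [11], [12] the idea of revealing the input gradually while controlling the conditional probability of $S$.

### 2.3 Attacks based on both Transferability and Queries

After PRGF was introduced, Cheng et al. [5] proved convergence rates for prior-guided methods on smooth convex objectives. Ryabchenko et al. [6] study adaptive use of directional hints in zeroth-order optimization. Ma et al. [7] analyze prior-guided gradient estimators for hard-label attacks. These analyses concern optimization error or estimator accuracy, whereas we bound the success probability against an arbitrary classifier.

## 3 Minimax Framework

An arbitrary classifier has no useful gradient, so we measure the prior against its Gaussian smoothings,
$$F(z,\sigma)=\Pr[z+\sigma G\in S].$$
Gradients of $F$ are taken in $z$. Fix any compact set $\Omega\subset\mathbb R^D\times(0,\infty)$ containing $\{\|z\|\le4\sqrt D\}\times[1/D,1]$. No constant below depends on $\Omega$.

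A *prior* is a measurable field $v(z,\sigma)$ with $\|v\|\le1$, such as the normalized gradient of a smoothed surrogate. The adversary may evaluate it freely. The pair $(S,v)$ is *$\alpha$-admissible* if $\gamma(S)\ge1/3$ and
$$\langle v(z,\sigma),\nabla F(z,\sigma)\rangle\ge\alpha\|\nabla F(z,\sigma)\|\quad\text{on }\Omega. \tag{1}$$
Every $S$ has such a field, so (1) restricts only the prior. The case $\alpha=0$ permits $v=0$ and thus means that no prior is available. The minimax failure probability is
$$L(q,\epsilon,\alpha)=\inf_{\text{attacks}}\ \sup_{\alpha\text{-admissible }(S,v)}\Pr[\text{the attack fails}],$$
where the probability is over $x$ and the randomness of the attack.

**Theorem 1.** *(Proof in Appendix A.5) Let $0\le\alpha<1$ and $0<\epsilon\le\sqrt D/40$, and put*
$$E=\min\big\{q,\ \epsilon^2,\ \alpha^2\epsilon^2+\epsilon\sqrt{q/D}\big\}.$$
*Then $c\,e^{-CE}\le L(q,\epsilon,\alpha)\le C\,e^{-cE}$.*

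Solving for $q$ gives the query complexity.

**Corollary 1.** *In the same setting, let $k=\ln(1/\delta)$ satisfy $C\le k\le c\epsilon^2$. The least $q$ with $L(q,\epsilon,\alpha)\le\delta$ is*
$$\Theta(k)\ \text{ if }\alpha^2\epsilon^2\ge Ck,\qquad\qquad\Theta(k^2D/\epsilon^2)\ \text{ if }\alpha^2\epsilon^2\le ck.$$

**Remark 1.** Extrapolating the one-step formula of [1] suggests the exponent $(\alpha^2+q/D)\epsilon^2$. This correctly predicts the budget at which attacks begin to succeed. Beyond that budget it is too optimistic, because the query term enters through its square root. The term $q$ in $E$ shows that a prior alone cannot make an attack reliable.

With a growing but sublinear number of queries, the value of the prior can be computed exactly.

**Theorem 2.** *(Proof in Appendix A.6) Fix $\epsilon>0$ and $0\le\alpha<1$. If $D\to\infty$, $q\to\infty$ and $q/D\to0$, then*
$$1-L(q,\epsilon,\alpha)\to\Phi\big(\Phi^{-1}(1/3)+\alpha\epsilon\big).$$

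In this regime, the black-box adversary has exactly the worst-case success rate of a white-box adversary with budget $\alpha\epsilon$.

## 4 Methods

Both attacks begin by *splitting* the input. Given weights with $\sum_ic_i^2=1$, draw independent $G_i\sim\gamma$ and set $\xi_i=G_i+c_i(x-\sum_lc_lG_l)$. Then $x=\sum_ic_i\xi_i$. Since $x\sim\gamma$, the pieces $\xi_i$ are independent standard Gaussian vectors.

### 4.1 Attack with Biased Sampling

The first attack uses no prior. It mixes each piece of $x$ with a random vector conditioned to point into $S$. An integer $\lambda$ controls the strength of this bias.

Let $N=\lfloor q/12\rfloor$, $n=N-2\lambda^2$ and $\sigma_j=1-j/N$. For $j<n$, define
$$\eta_j=1-\frac{\sigma_{j+1}^2}{\sigma_j^2},\qquad a_j=\lambda\sigma_j\eta_j,\qquad c_j=\sigma_j\sqrt{\eta_j(1-\lambda^2\eta_j)}.$$
Set $a_n=\sigma_n$ and $r^2=\sum_{j\le n}a_j^2$. Since $a_j^2+c_j^2=\sigma_j^2-\sigma_{j+1}^2$, we have $\sum_{j<n}c_j^2+r^2=1$.

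**Algorithm 1** (biased sampling)

1. Split $x=\sum_{j<n}c_j\xi_j+r\zeta$ and set $X_0=0$.
2. For $j=0,\dots,n$:
   - Query points $X_j+\sigma_jG$ until one lies in $S$, and call the accepted vector $Z_j$.
   - If $j<n$, set $X_{j+1}=X_j+a_jZ_j+c_j\xi_j$.
3. Return $y=X_n+\sigma_nZ_n$. Abort if the query budget runs out first.

**Theorem 3.** *(Proof in Appendix A.2) Let $\epsilon\le\sqrt D$ and $\lambda=\lfloor c_0\min\{\epsilon^2,\epsilon\sqrt{q/D}\}\rfloor$, where $c_0$ is a small absolute constant. If $\lambda\ge3$, Algorithm 1 is well defined and fails with probability at most $3e^{-\lambda/36}$.*

The mean of each step is $\lambda$ times the Föllmer drift (see [14]). The analysis treats the sampling error as part of the Gaussian increment, so one accepted query per step is enough.

### 4.2 Attack with the Transfer-based Prior

The second attack follows the prior and uses queries only to check candidates. Let
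$$\kappa=\tfrac12\big(\epsilon-5/\sqrt D\big),\qquad\eta=D^{-2},\qquad\sigma_j=(1-\eta)^{j/2},$$
and let $n$ be the first index with $\sigma_n\le1/D$.

**Algorithm 2** (prior-guided reconstruction). Run up to $q$ independent trials of the following steps.

1. Split $x=\sum_{j<n}\sigma_j\sqrt\eta\,\xi_j+\sigma_n\zeta$ and set $X_0=0$.
2. For $j<n$, set $X_{j+1}=X_j+\sigma_j\big(\eta\kappa\,v(X_j,\sigma_j)+\sqrt\eta\,\xi_j\big)$.
3. Query $y=X_n+\sigma_nG$. Return it if $y\in S$ and $\|y-x\|\le\epsilon$.

**Theorem 4.** *(Proof in Appendix A.3) If $5/\sqrt D<\epsilon\le\sqrt D/40$ and $(S,v)$ is $\alpha$-admissible, Algorithm 2 fails with probability at most $24e^{-\alpha^2\kappa^2/2}+(7/8)^q$.*

**Comparisons between the two attacks.** Algorithm 1 achieves the exponent $\min\{\epsilon^2,\epsilon\sqrt{q/D}\}$ and Algorithm 2 achieves $\min\{q,\alpha^2\epsilon^2\}$, up to constants. Each can recognize its own success. Giving half of the queries to each therefore attains Theorem 1 without estimating $\alpha$, and a misleading prior wastes at most half of the budget.

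## 5 Extensions

Knowledge of the data distribution is a second kind of prior. We consider two forms of it.

### 5.1 Generative Models

Suppose, as in [9], that the input is a $K$-Lipschitz image of a Gaussian code in $\mathbb R^d$, and that the adversary knows the map and the code. Theorems 3 and 4 then apply to the preimage of $S$, with the prior defined on codes. The dimension becomes $d$, and the perturbation grows by a factor of at most $K$.

### 5.2 Data-dependent Prior

A distribution $P$ satisfies a Poincaré inequality with constant $\Lambda$ if $\operatorname{Var}_P(g)\le\Lambda\,\mathbb E_P\|\nabla g\|^2$ for all smooth $g$. This class contains the log-concave distributions and is closed under smooth Lipschitz maps and bounded reweighting. Its members may be multimodal and need not have any product structure.

**Theorem 5.** *(Proof in Appendix A.7) For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $P$ on $\mathbb R^D$ have Poincaré constant $\Lambda$, and suppose that*
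$$q\ge C_\delta,\qquad\epsilon^2\ge C_\delta\,\Lambda\Big(1+\frac{D\ln q}{q}\Big).$$
*Then one $q$-query attack, depending on $P$, succeeds on $x\sim P$ with probability at least $1-\delta$ for every $S$ with $P(S)\ge1/3$.*

To describe the attack, rescale so that $\Lambda=1$. Let $T=2\ln(4/\delta)$, $N=\lfloor\delta q/(16T)\rfloor$ and $s=1/N$. Let $\nu$ denote the law of $x+\sqrt s\,G$ and also its density. Let $k_t(u,z)$ be the transition density, relative to $\nu$, of the diffusion
$$dY_t=\nabla\ln\nu(Y_t)\,dt+\sqrt2\,dB_t. \tag{2}$$

A *refresh* at time $t$ and position $z$ draws $u\sim k_t(z,\cdot)\nu$. It then draws $y$ from the posterior law of a data point whose noisy version is $u$, and queries $y$. This is repeated until $y\in S$, and the pair $(y,u)$ is stored.

**Algorithm 3** (data-dependent prior)

1. Set $X_T=x+\sqrt s\,G$ and refresh.
2. Let $t$ decrease from $T$ to $s$, following $dX_t/dt=-\nabla_z\ln k_t(u,X_t)$ for the stored $u$. Refresh at the points of a Poisson process of rate $N$.
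3. Return the stored $y$.

**Remark 2.** The Gaussian has $\Lambda=1$. For small $\delta$, Theorem 1 with $\alpha=0$ therefore shows that Theorem 5 is optimal over this class up to the factor $\ln q$. Theorem 5 bounds queries only, and we do not claim that $k_t$ is efficiently computable.

The mean velocity in Algorithm 3 is that of the Otto–Villani flow [17]. We write it as an average of conditional velocities, as in flow matching [18], and control the fluctuations by a forward–backward martingale argument in the spirit of [19].

## 6 Lower Bounds

Each term of $E$ comes from a different family of classifiers. All three families use the constant prior $v=e_1$.

- A halfspace gives the term $\epsilon^2$, even against a white-box adversary.
- A classifier with finely scattered labels gives the term $q$.
- The remaining term comes from a classifier whose density of adversarial labels rises from $0$ to $1$ across a slab of width about $\tau$, in a hidden direction.

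In the third family, a fraction $e^{-O(\tau^2)}$ of the inputs lies at distance of order $\tau$ from $S$. Widening the slab increases this distance, and it also reduces the information in each query by a factor $\tau^2$. These two effects together produce the square root in Theorem 1.

**Theorem 6.** *(Proof in Appendix A.4) Under the assumptions of Theorem 1, $L(q,\epsilon,\alpha)\ge c\,e^{-CE}$.*

The density profile is chosen so that every posterior is a log-concave reweighting of a Gaussian. Posteriors of this kind are also used for oracle lower bounds in [23]. Theorem 6 covers score-based attacks as well, since a model may report only the scores $0$ and $1$.

## 7 Conclusion

We determined the optimal failure exponent of prior-guided attacks on arbitrary classifiers of Gaussian data, and the exact success rate with a growing, sublinear number of queries. We also showed that a Poincaré inequality for the data is enough for a query-efficient attack. For general Poincaré distributions, the dependence on $\delta$, the role of a transfer-based prior and the need for the factor $\ln q$ remain open.

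## Appendix A: Proofs

### A.1 Gaussian Preliminaries

Write $h=\sum_ih_i$ for the Hermite decomposition of $h\in L^2(\gamma)$. The operator $U_bh(w)=\mathbb E\,h(bw+\sqrt{1-b^2}\,G)$ is self-adjoint and multiplies $h_i$ by $b^i$. Put $m(h)=\mathbb E[h(G)G]$ and $m(A)=m(1_A)$, so that $\|h_1\|_2=\|m(h)\|$. We use three standard facts (see [15] for the last two).

- **(F1)** If $0\le h\le1$ has mean $p$, then $\|m(h)\|\le\varphi(\Phi^{-1}(p))\le\min\{1/2,\ p\sqrt{2\ln(1/p)}\}$. The first inequality holds because halfspaces are extremal.
- **(F2)** Hypercontractivity: $\|U_{1/\sqrt3}h\|_4\le\|h\|_2$, and $\|U_bh\|_2\le\|h\|_{1+b^2}$ for $0\le b\le1$.
- **(F3)** If $h$ is $\ell$-Lipschitz with mean zero, then $\mathbb Ee^{th(G)}\le e^{t^2\ell^2/2}$.

By (F1) and Gaussian integration by parts, $U_b1_A$ is $b$-Lipschitz for $b\le1/3$.

### A.2 Proof of Theorem 3

**Lemma 1.** *Let $\lambda\ge3$, $0<\eta\le\lambda^{-2}$, $K=\lambda/6$ and $p=\gamma(A)>0$. Let $Z\sim\gamma(\cdot\mid A)$ and $\xi\sim\gamma$ be independent. Put $W=\lambda\sqrt\eta\,Z+\sqrt{1-\lambda^2\eta}\,\xi$ and $\Delta=U_{\sqrt\eta}1_A-p$. Then*
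$$\mathbb Ee^{-K\Delta(W)}\le\exp\big(-\tfrac12K\lambda\eta\,p\,\|\mathbb EZ\|^2\big).$$

*Proof.* Let $h=1_A$. The density of $W$ relative to $\gamma$ is $U_{\lambda\sqrt\eta}h/p\le1/p$. Hence $\mathbb E\Delta(W)=\Gamma/p$, where
$$\Gamma=\sum_{i\ge1}(\lambda\eta)^i\|h_i\|_2^2\ge\lambda\eta\,p^2\|\mathbb EZ\|^2.$$
By (F2), $\|\Delta\|_4^2\le\sum_{i\ge1}(3\eta)^i\|h_i\|_2^2\le3\Gamma/\lambda$. By (F3), $\mathbb Ee^{-2K\Delta(G)}\le e^{2K^2\eta}\le3$. The density bound and Cauchy–Schwarz give
$$\mathbb E\big[\Delta(W)^2\max\{1,e^{-K\Delta(W)}\}\big]\le\frac1p\|\Delta\|_4^2\sqrt{1+3}\le\frac{6\Gamma}{\lambda p}.$$
Since $e^{-t}\le1-t+\frac{t^2}2\max\{1,e^{-t}\}$, we conclude that
$$\mathbb Ee^{-K\Delta(W)}\le1-\frac{K\Gamma}p+\frac{3K^2\Gamma}{\lambda p}=1-\frac{K\Gamma}{2p}.\qquad\square$$

**Parameters.** We have $3\le\lambda\le c_0\sqrt q$, so $N\ge q/24\ge2\lambda^2$ for small $c_0$. For $j<n$, we have $\eta_j\le2/(N-j)\le\lambda^{-2}$ and $a_j\le2\lambda/N$. The algorithm is therefore well defined, and
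$$r^2\le\frac{4\lambda^2n+4\lambda^4}{N^2}\le\frac{4\lambda^2}N.$$
We analyze the run without the abort.

**The conditional probability stays large.** Let $A_j=\{z:X_j+\sigma_jz\in S\}$ and $p_j=\gamma(A_j)$. Let $\mu_j$ be the conditional mean of $Z_j$ given the past. The update reads $X_{j+1}=X_j+\sigma_j\sqrt{\eta_j}\,W$ with $W$ as in Lemma 1, so $p_{j+1}=U_{\sqrt{\eta_j}}1_{A_j}(W)$. By the lemma,
$$\exp\Big(-Kp_j+\tfrac12K\lambda\sum_{i<j}\eta_ip_i\|\mu_i\|^2\Big),\qquad0\le j\le n,$$
is a supermartingale with initial value at most $e^{-K/3}$. By Ville's inequality, it stays at most $e^{-K/6}$ with probability at least $1-e^{-\lambda/36}$. On that event,
$$\min_{j\le n}p_j\ge1/6,\qquad\sum_{j<n}\eta_j\|\mu_j\|^2\le10/\lambda. \tag{3}$$

**Queries.** While $p_j\ge1/6$, each query is accepted with probability at least $1/6$. At most $N$ acceptances are needed. The probability that (3) holds and more than $12N$ queries are used is thus at most
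$$\Pr[\mathrm{Bin}(12N,1/6)<N]\le e^{-N/4}\le e^{-\lambda}.$$

**Perturbation.** We have $y-x=\sum_{j\le n}a_jZ_j-r\zeta$. On (3), (F1) gives $\|\mu_n\|\le2$. Since $\sum_{j<n}\sigma_j^2\eta_j\le1$, Cauchy–Schwarz gives
$$\sum_{j\le n}a_j\|\mu_j\|\le\sqrt{10\lambda}+2.$$
On (3), the rest of $y-x$ equals
$$R=\sum_{j\le n}a_j(Z_j-\mu_j)1_{\{p_j\ge1/6\}}-r\zeta.$$
When $p_j\ge1/6$, the conditional density of $Z_j$ relative to $\gamma$ is at most $6$. Its centered one-dimensional marginals are then sub-Gaussian with an absolute constant. Successive conditioning gives $\mathbb Ee^{\langle u,R\rangle}\le e^{Cr^2\|u\|^2}$ for all $u$.

A union bound over a $1/2$-net of the sphere with at most $5^D$ points yields $\|R\|\le Cr(\sqrt D+\sqrt\lambda)$ with probability at least $1-e^{-\lambda}$. Since $r\le1$,
$$\|y-x\|\le C\big(\sqrt\lambda+\lambda\sqrt{D/q}\big)\le C(\sqrt{c_0}+c_0)\,\epsilon\le\epsilon.$$
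Adding the three failure probabilities completes the proof. $\square$

### A.3 Proof of Theorem 4

Consider one trial. Outside $\Omega$, replace $v$ by the normalized gradient of $F$, or by $0$ where the gradient vanishes. Then (1) holds everywhere.

Let $B_j=\sum_{i<j}\sigma_i\sqrt\eta\,\xi_i$. We have $\|X_j-B_j\|\le\kappa\eta\sum_i\sigma_i\le2\kappa$. From $\mathbb Ee^{\|G\|^2/4}=2^{D/2}$ and Doob's inequality, the event
$$\max_j\|B_j\|\le3\sqrt D,\qquad\|G-\zeta\|\le3\sqrt{2D} \tag{4}$$
has probability at least $1-2e^{-D}$. On this event the replacement of $v$ is never used, and $\|y-x\|\le2\kappa+5/\sqrt D=\epsilon$.

We analyze the modified trial. Note that $D>200$ and $n\eta\le3\ln D$. Put $f_j=F(X_j,\sigma_j)$, $A_j=\{z:X_j+\sigma_jz\in S\}$ and $m_j=m(A_j)=\sigma_j\nabla F(X_j,\sigma_j)$. Let $\mathbb E_j$ denote conditioning on $\xi_0,\dots,\xi_{j-1}$.

**Lemma 2.** *Let $A'=A_j-\eta\kappa\,v(X_j,\sigma_j)$. Then $f_{j+1}=U_{\sqrt\eta}1_{A'}(\xi_j)$, and*
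$$\eta\alpha\kappa\|m_j\|-\tfrac12\eta^2\kappa^2\le\gamma(A')-f_j\le\eta\kappa,\qquad\|m(A')\|\le\|m_j\|+\eta\kappa.$$

*Proof.* The identity follows from the update rule. The function $u\mapsto\gamma(A_j-u)$ has gradient $m(A_j-u)$, of norm at most $1$. Its second derivative along a unit vector $e$ is $\mathbb E[1_{A_j-u}(G)(\langle e,G\rangle^2-1)]$, which lies in $[-1,1]$. Taylor's formula and (1) give the bounds. $\square$

Let $k=\alpha^2\kappa^2/2\le D$. We may assume $k\ge1$, since the claim is trivial otherwise. Let $H$ be the set of inputs on which one unmodified trial succeeds with probability less than $1/8$. It suffices to prove $\gamma(H)\le24e^{-k}$.

Put $H_j=\{z:B_j+\sigma_jz\in H\}$ and $g_j=\gamma(H_j)$. Then $g_j$ is a martingale, and $g_{j+1}=U_{\sqrt\eta}1_{H_j}(\xi_j)$. Expanding in Hermite components,
$$\mathbb E_j[g_{j+1}f_{j+1}]=g_j\gamma(A')+\eta\langle m(H_j),m(A')\rangle+\sum_{i\ge2}\eta^i\big\langle(1_{H_j})_i,(1_{A'})_i\big\rangle.$$

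Suppose that $g_j\ge e^{-k}$. By (F1), $\|m(H_j)\|\le\alpha\kappa g_j$. Apply Cauchy–Schwarz and (F2) with $b=k^{-1/2}\ge\eta$. The last sum has absolute value at most
$$(\eta/b)^2\|U_b1_{H_j}\|_2\le\eta^2k\,g_j^{k/(k+1)}\le e\,\eta^2k\,g_j.$$
When Lemma 2 is inserted, the terms containing $\|m_j\|$ cancel. This leaves
$$\mathbb E_j[g_{j+1}f_{j+1}]\ge g_jf_j-3\eta^2\kappa^2g_j.$$

Let $\tau$ be the first $j$ with $g_j<e^{-k}$, or $n$ if there is none. Summing up to $\tau$ and using $\kappa^2\le D/6400$,
$$\mathbb E[g_\tau f_\tau]\ge\gamma(H)\big(\tfrac13-3n\eta^2\kappa^2\big)\ge\gamma(H)/4.$$
We always have $g_nf_n\ge g_\tau f_\tau-e^{-k}$. Also $\mathbb E[g_nf_n]=\Pr[x\in H,\ y\in S]$, because $\zeta$ and $G$ are independent. By (4) and the definition of $H$,
$$\gamma(H)/8\ge\gamma(H)/4-e^{-k}-2e^{-D}.$$
Hence $\gamma(H)\le24e^{-k}$. $\square$

### A.4 Proof of Theorem 6

Given a Lipschitz function $p:\mathbb R^D\to[0,1]$, partition $\mathbb R^D$ into cubes of side $h$. Form $S_p$ by including each cube independently, with probability equal to the value of $p$ at its center. Put $F_p(z,\sigma)=\mathbb Ep(z+\sigma G)$.

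**Lemma 3.** *Suppose that $\mathbb Ep(G)>1/3$ and $\partial_1F_p>\alpha\|\nabla F_p\|$ on $\Omega$. Then $(S_p,e_1)$ is $\alpha$-admissible with probability tending to $1$ as $h\to0$.*

*Proof.* For $\psi\in L^1\cap L^2(\mathbb R^D)$, the integral $\int(1_{S_p}-p)\psi$ has mean tending to $0$ and variance at most $h^D\int\psi^2$. It therefore tends to $0$ in probability. By a finite covering, this convergence is uniform over any family of such $\psi$ that is compact in $L^1$. The kernels defining $\gamma(S)$ and the entries of $\nabla F$ on $\Omega$ form such a family. The strict inequalities thus persist on the compact set $\Omega$. $\square$

Consequently, a lower bound on the average failure probability against $S_p$, valid for all small $h$, is a lower bound on $L$. By dominated convergence, this remains true when $p$ is random.

**The term $\epsilon^2$.** The set $S=\{z_1\ge0\}$ gives $L\ge\Phi(-\epsilon)\ge c\,e^{-\epsilon^2}$.

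**The term $q$.** Take $p(z)=\frac12+\frac14\tanh z_1$. Lemma 3 applies because $\alpha<1$. With probability at least $4^{-q-1}$, all queries and the output miss $S_p$.

**The remaining term.** Suppose that $E=\alpha^2\epsilon^2+\epsilon\sqrt{q/D}$. The halfspace bound suffices if $\epsilon<2$ or $\alpha>1/2$. Increasing $\alpha$ cannot increase $L$, so we may assume $1/\epsilon\le\alpha\le1/2$, at the cost of adding at most $1$ to $E$. Define
$$\tau^2=36\alpha^2\epsilon^2+25\epsilon\sqrt{q/D}.$$
The halfspace bound also suffices if $\tau>\epsilon$. Assume therefore that $6\le\tau\le\epsilon$. We prove $L\ge e^{-32\tau^2}/16$.

*Construction.* Write $z=(z_1,z')$, and let $\Pi$ be the projection of $\mathbb R^{D-1}$ onto the ball of radius $2\sqrt D$. Draw $w\sim\mathcal N(0,I_{D-1}/D)$ conditioned on $\|w\|\le2$, and set
$$\ell_w(z)=3\alpha z_1+\langle w,\Pi z'\rangle,\qquad\theta_w(z)=\operatorname{clip}_{[0,\pi/2]}\Big(\frac\pi4+\frac{\ell_w(z)}\tau\Big),\qquad p_w=\sin^2\theta_w.$$
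Since $p_w(z)+p_w(-z)=1$, the mean of $p_w$ is $1/2$. Almost everywhere, $\nabla p_w$ is a nonnegative multiple of a vector $(3\alpha,u)$ with $\|u\|\le2$, and it is nonzero near the origin. After smoothing, its cosine with $e_1$ is at least $3\alpha/\sqrt{9\alpha^2+4}>\alpha$. Thus Lemma 3 applies.

*Hard inputs.* Fix $x$ with $x_1\le0$ and $\sqrt D/2\le\|x'\|\le2\sqrt D$. By Chebyshev's inequality, such inputs have probability at least $1/4$. Condition on the event
$$-4\tau\le\langle w,x'\rangle\le-3\tau. \tag{5}$$

This event has probability at least $e^{-32\tau^2}/2$. Indeed, before the restriction $\|w\|\le2$, the variable $\langle w,x'\rangle$ is Gaussian with standard deviation in $[1/2,2]$. On (5), the component of $w$ along $x'$ has length at most $8\tau/\sqrt D\le1$. The independent orthogonal component has squared length at most $3$ with probability at least $2/3$.

*Information in one query.* Fix the randomness of the attack. Both $p_w(z)$ and $1-p_w(z)$ are log-concave in $w$. Every posterior of $w$ is therefore $\mathcal N(0,I/D)$ reweighted by a log-concave function. For such a law, the centered absolute moments of order at least $1$ of any linear functional are at most those under $\mathcal N(0,I/D)$ [20, Theorem 5.1]. For independent posterior samples $w,\tilde w$, this gives
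$$\operatorname{Var}\langle u,w\rangle\le\|u\|^2/D,\qquad\mathbb E\langle u,w-\tilde w\rangle^4\le12\|u\|^4/D^2. \tag{6}$$

Let $M_j$ be the posterior mean after $j$ queries. By symmetry, $\|M_0\|\le8\tau/\sqrt D$. A repeated cube reveals nothing. For a new cube with center $z$, write $\theta=\theta_w(z)$, $\tilde\theta=\theta_{\tilde w}(z)$ and $\bar p=\mathbb E\sin^2\theta$, with expectations under the current posterior. If $\bar p\in\{0,1\}$, the answer again reveals nothing. Otherwise Bayes' rule gives
$$\mathbb E\|M_{j+1}-M_j\|^2=\frac{\|\operatorname{Cov}(w,\sin^2\theta)\|^2}{\bar p(1-\bar p)}.$$
Use the identity $\sin^2\theta-\sin^2\tilde\theta=\sin(\theta-\tilde\theta)\sin(\theta+\tilde\theta)$ and the symmetry between $w$ and $\tilde w$. For a unit vector $u$,
$$\operatorname{Cov}(\langle u,w\rangle,\sin^2\theta)=\mathbb E\big[\langle u,w-\tilde w\rangle\sin(\theta-\tilde\theta)\sin\theta\cos\tilde\theta\big].$$
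We have $|\theta-\tilde\theta|\le|\langle w-\tilde w,\Pi z'\rangle|/\tau$. By Cauchy–Schwarz and (6), the square of this covariance is at most $48\bar p(1-\bar p)/(D\tau^2)$. Summing the martingale increments yields
$$\mathbb E\|M_q\|^2\le\frac{64\tau^2}D+\frac{48q}{D\tau^2}.$$

*Failure.* We may assume $\|y-x\|\le\epsilon$. Let $z$ be the center of the cube containing $y$, so that $\|z-x\|\le2\epsilon$ for small $h$. Success requires $p_w(z)>0$, and hence $\ell_w(z)>-\tau$. On the other hand, $\ell_w(x)\le-3\tau$ and $3\alpha(z_1-x_1)\le\tau$. Success thus requires $\langle w,d\rangle>\tau$, where $d=\Pi z'-x'$.

The vector $d$ is determined by the answers and has norm at most $2\epsilon$. By Markov's inequality and (6),
$$\Pr[\langle w,d\rangle>\tau]\le\frac{4\epsilon^2}{\tau^2}\Big(\mathbb E\|M_q\|^2+\frac1D\Big)\le\frac{260\epsilon^2}D+\frac{192q\epsilon^2}{D\tau^4}\le\frac{260}{1600}+\frac{192}{625}<\frac12.$$
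Multiplying the three probabilities gives $L\ge e^{-32\tau^2}/16$. $\square$

### A.5 Proof of Theorem 1

The lower bound is Theorem 6. For the upper bound we may assume that $E$ exceeds a large constant. In particular $\epsilon\ge1$, and so $\kappa\ge\epsilon/3$.

Run Algorithms 1 and 2 with $\lfloor q/2\rfloor$ queries each, omitting Algorithm 1 if its $\lambda$ is below $3$. At least one of $\min\{\epsilon^2,\epsilon\sqrt{q/D}\}$ and $\min\{q,\alpha^2\epsilon^2\}$ is at least $E/2$. Theorem 3 or Theorem 4 then bounds the failure probability by $Ce^{-cE}$. $\square$

### A.6 Proof of Theorem 2

**Achievability.** We use Algorithm 2 and the notation of Appendix A.3. The argument is related to the martingale proof of Gaussian isoperimetry in [16].

Let $a=2\alpha\kappa$, which tends to $\alpha\epsilon$, and let $\Psi(t)=\Phi(\Phi^{-1}(t)+a)$. This function is increasing and concave on $[0,1]$, with
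$$\Psi''(t)=-a\,\Psi'(t)/\varphi(\Phi^{-1}(t)).$$
Fix $\iota\in(0,1/2)$, and put $\tilde f_j=\iota+(1-2\iota)f_j$ and $\tilde m_j=(1-2\iota)m_j$. By (F1), $\|\tilde m_j\|\le\varphi(\Phi^{-1}(\tilde f_j))$.

Let $\Delta=\tilde f_{j+1}-\tilde f_j$. Lemma 2, the Hermite expansion and (F3) give
$$\mathbb E_j\Delta\ge\eta\alpha\kappa\|\tilde m_j\|-O(\eta^2),\qquad\mathbb E_j\Delta^2\le\eta\|\tilde m_j\|^2+O(\eta^2),\qquad\mathbb E_j|\Delta|^3=O(\eta^{3/2}).$$
Here and in the next display, the constants depend only on $\epsilon$ and $\iota$. Taylor's formula on $[\iota,1-\iota]$ yields
$$\mathbb E_j\Psi(\tilde f_{j+1})-\Psi(\tilde f_j)\ge\eta\,\Psi'(\tilde f_j)\|\tilde m_j\|\big(\alpha\kappa-\tfrac a2\big)-O(\eta^{3/2})=-O(\eta^{3/2}).$$
Since $n\eta^{3/2}\le3\ln D/D$, we may sum over $j$, let $D\to\infty$, and then let $\iota\to0$. This gives $\mathbb E\Psi(f_n)\ge\Psi(1/3)-o(1)$, uniformly over admissible pairs.

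Let $\rho(x)=\mathbb E[f_n\mid x]$, the conditional probability that a modified trial lands in $S$. By Jensen's inequality, $\mathbb E\Psi(\rho(x))\ge\Psi(1/3)-o(1)$. Splitting at $t=q^{-1/2}$ shows that $1-(1-t)^q\ge\Psi(t)-o(1)$ uniformly on $[0,1]$. Finally, (4) holds in all trials except with probability $2qe^{-D}=o(1)$. The success probability is therefore at least $\Psi(1/3)-o(1)$.

**Converse.** Let $w$ be uniform on the unit sphere of $\mathbb R^{D-1}$, and put $u=(\alpha,\sqrt{1-\alpha^2}\,w)$. The set $S=\{z:\langle u,z\rangle\ge-\Phi^{-1}(1/3)\}$ and the prior $e_1$ are $\alpha$-admissible.

Given $x$ and its randomness, an attack has at most $2^q$ possible outputs. We may take all of them within distance $\epsilon$ of $x$. For any $\iota>0$, the spherical cap bound gives
$$\Pr[\langle w,y'-x'\rangle>\iota]\le2^qe^{-(D-1)\iota^2/(2\epsilon^2)}=o(1).$$
Outside this event, $\langle u,y\rangle\le\langle u,x\rangle+\alpha\epsilon+\iota$. Since $\langle u,x\rangle$ is standard normal, the success probability is at most $\Phi(\Phi^{-1}(1/3)+\alpha\epsilon+\iota)+o(1)$. Let $\iota\to0$. $\square$

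### A.7 Proof of Theorem 5

Take $\Lambda=1$, and take $C_\delta$ large enough that $N\ge2$. Poincaré constants are subadditive under convolution, so $\nu$ has constant at most $2$ and covariance at most $2I$. Its density is smooth and positive. From $\nabla\ln\nu(z)=-s^{-1/2}\,\mathbb E[G\mid x+\sqrt sG=z]$ we get
$$\mathbb E_\nu\|\nabla\ln\nu\|^2\le D/s. \tag{7}$$

Let $Q_t$ be the semigroup of (2). We use the following standard facts.

- **(F4)** The diffusion does not explode, and $k_t$ is smooth, positive and symmetric [22].
- **(F5)** For a probability density $g$ relative to $\nu$, we have $\|Q_tg-1\|_{L^2(\nu)}\le e^{-t/2}\|g-1\|_{L^2(\nu)}$. Entropy dissipation [15] gives
$$\int_0^\infty\!\!\int\frac{\|\nabla Q_tg\|^2}{Q_tg}\,d\nu\,dt\le\int g\ln g\,d\nu.$$
- **(F6)** Suppose that a weakly continuous curve of probability measures solves the continuity equation with a smooth velocity field of finite kinetic energy. Then the flow exists from almost every starting point and transports the measures along the curve [21, Proposition 8.1.8].

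**Lemma 4.** *The stationary diffusion (2) satisfies $\mathbb E\|Y_s-Y_0\|^2\le6sD$ and*
$$\int_s^T\mathbb E\|\nabla_z\ln k_t(Y_0,Y_t)\|^2\,dt\le2D\ln N.$$

*Proof.* By (2) and (7), the $L^2$ norm of $Y_s-Y_0$ is at most $\sqrt{sD}+\sqrt{2sD}$. This gives the first bound.

Applying (F5) to $k_s(u,\cdot)$ and averaging over $u$ bounds the integral by $I=\mathbb E\ln k_s(Y_0,Y_s)$. Let $\psi$ be the density of $\mathcal N(0,2sI_D)$. Then
$$I=\mathbb E\ln\frac{k_s(Y_0,Y_s)\,\nu(Y_s)}{\psi(Y_s-Y_0)}+\mathbb E\ln\psi(Y_s-Y_0)-\mathbb E\ln\nu(Y_s).$$
The first term is at most the relative entropy of (2) with respect to the driftless diffusion on $[0,s]$. By Girsanov's theorem and (7), this is at most $\frac s4\cdot\frac Ds$. The second term is at most $-\frac D2\ln(4\pi s)$. The third is at most $\frac D2\ln(4\pi e)$, by the covariance bound. Hence $I\le\frac D2(\ln N+\frac32)\le2D\ln N$. $\square$

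**An ideal run.** Let $J_t$ be the joint law of
$$y\sim P(\cdot\mid S),\qquad u=y+\sqrt s\,G,\qquad z\sim k_t(u,\cdot)\nu.$$
Relative to $\nu$, the variable $u$ has a density $g\le3$, and $z$ has density $g_t=Q_tg$.

By symmetry of $k_t$, a refresh samples $(y,u)$ from its conditional law given $z$ under $J_t$. Each query is accepted with probability $P(S)g_t(z)$. When $z\sim g_t\nu$, the expected cost of a refresh is therefore $1/P(S)\le3$.

The curve $k_t(u,\cdot)\nu$ solves the continuity equation with velocity $V_t(u,z)=-\nabla_z\ln k_t(u,z)$. By Lemma 4, its kinetic energy on $[s,T]$ is finite for almost every $u$. Thus (F6) applies to it with time reversed.

Call a run *ideal* if it starts from $X_T\sim g_T\nu$. Condition on the Poisson times. Induction over the refreshes shows that in an ideal run $(y,u,X_t)\sim J_t$ at every time, both immediately before and after each Poisson refresh. In particular, the expected number of queries is at most $3(1+NT)\le4NT$.

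**The mean velocity.** Under $J_t$, for almost every $(t,z)$,
$$\bar V_t(z):=\mathbb E[V_t(u,z)\mid z]=-\frac{\int\nabla_zk_t(u,z)\,g(u)\,\nu(du)}{g_t(z)}=-\nabla\ln g_t(z).$$
The interchange of derivative and integral holds in the sense of distributions, by the integrability in Lemma 4. Cauchy–Schwarz and (F5) give
$$\mathbb E\Big\|\int_s^T\bar V_t(X_t)\,dt\Big\|^2\le T\ln3. \tag{8}$$

**The fluctuations.** Let $R_t=V_t(u,X_t)-\bar V_t(X_t)$. At a refresh time, this is evaluated with the $u$ about to be discarded. Since $g\le3$, Lemma 4 gives
$$\mathcal E:=\int_s^T\mathbb E\|R_t\|^2\,dt\le6D\ln N.$$
Put $\Sigma=N^{-1}\sum_\tau R_\tau$, summed over the Poisson times. We estimate $\Sigma$ in two ways.

First, $R_t$ is predictable in the order of execution. The isometry for compensated Poisson integrals gives
$$\mathbb E\Big\|\Sigma-\int_s^TR_t\,dt\Big\|^2=\mathcal E/N.$$

Second, condition on the Poisson times. The part of the run after a refresh at $\tau$ depends on the earlier part only through $X_\tau$. Moreover, $\mathbb E[R_\tau\mid X_\tau]=0$. Each $R_\tau$ is therefore orthogonal to all later terms, and $\mathbb E\|\Sigma\|^2=\mathcal E/N$.

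The triangle inequality now yields
$$\mathbb E\Big\|\int_s^TR_t\,dt\Big\|^2\le\frac{4\mathcal E}N\le\frac{24D\ln N}N. \tag{9}$$

At the end of the run, $\mathbb E\|X_s-u\|^2\le18sD$ by Lemma 4 and $g\le3$. Also $\mathbb E\|u-y\|^2=sD$. Together with (8) and (9), these bounds show that an ideal run satisfies
$$\mathbb E\|y-X_T\|^2\le C\big(T+D\ln N/N\big). \tag{10}$$

**The actual run.** Here $X_T\sim\nu$, and the rest of the run depends on $x$ only through $X_T$. By (F5), its total variation distance from an ideal run is at most $\frac12\|g_T-1\|_{L^2(\nu)}\le e^{-T/2}=\delta/4$.

Apply Markov's inequality at level $\delta/4$ to the ideal query count, to (10), and to $\mathbb E\|X_T-x\|^2=D/N$. With probability at least $1-\delta$, the actual run uses at most $16NT/\delta\le q$ queries and returns $y\in S$ with
$$\|y-x\|^2\le\frac C\delta\Big(T+\frac{D\ln N}N\Big)\le C_\delta\Big(1+\frac{D\ln q}q\Big).$$
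Undoing the rescaling completes the proof. $\square$
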